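# Sample Complexity of Robust Reinforcement Learning against Two Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) is often motivated by two models, a simulator and a variant of it, but analyzed for a divergence ball of models. For total variation and chi-square balls, the sample complexity is linear in the number of states. We study the two-model problem itself, with a generative model, $S$ states, $A$ actions, effective horizon $H$ and accuracy $\varepsilon$. The two unknown models lie within a given radius in total variation, chi-square or KL divergence, and one normalized radius $d\le1$ governs all three cases. If $d^2\lesssim\varepsilon/H$, the non-robust rate $\tilde O(SAH^3/\varepsilon^2)$ is attainable. If $d^2\gtrsim\varepsilon/H$, non-adaptive sampling needs an additional $\Theta(d^2S^2AH^3/\varepsilon^2)$ samples. For arbitrary pairs of models and sufficiently large $S$ and $A$, adaptive sampling saves exactly a logarithm: the minimax sample complexity is $\Theta(S^2AH^3/(\varepsilon^2\log S))$.

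## 1 Introduction

A robust Markov decision process (RMDP) asks for a policy whose value is high under every model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Panaganti and Kalathil (2022) studied how to learn such a policy when the set is a total variation (TV), chi-square or Kullback–Leibler (KL) ball of radius $c_r$ around an unknown nominal model. Their bounds are proportional to $S^2A$, and they asked whether the second factor of $S$ is fundamental. For TV and chi-square balls it is not (Shi et al., 2023).

Their paper contains a fourth uncertainty set. To explain why robust policies are needed, they use a set $\{P^o,P'\}$ of just two models. They do not consider learning with it, and it may look like the easy case. But a policy facing two fixed models can infer which one it is in and act accordingly, so the learner has to find out which transitions are informative. This leads to the question of this paper: *how many samples are needed to be robust against two models, and how does the answer depend on the distance between them?*

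**Table 1.** Sample complexity in units of $SAH^3/\varepsilon^2$. Here $d=\min\{1,c_rH\}$ for TV and $d=\min\{1,\sqrt{c_rH}\}$ for chi-square and KL. Section 3.2 gives the conditions.

| Uncertainty set | Upper bound | Lower bound proved here |
|---|---|---|
| TV ball (Shi et al., 2023) | $\tilde O(1)$ | |
| Two models, $d^2\lesssim\varepsilon/H$ | $\tilde O(1)$ | |
| Two models, $d^2\gtrsim\varepsilon/H$, non-adaptive | $O(d^2S+\log(SA/\delta))$ | $\Omega(d^2S)$ |
| Two arbitrary models, adaptive, large $S,A$ | $O(S/\log S)$ | $\Omega(S/\log S)$ |

**Our contributions:**

(1) We locate, up to a constant factor, the radius at which the extra factor of $S$ appears, and determine its coefficient above that radius. A two-point subset of a ball can be much harder to learn than the ball.

(2) We show that this radius is larger than the one at which robust policies become necessary. In between, robustness is needed but costs no more than non-robust learning, up to logarithms.

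(3) We determine the adaptive sample complexity up to a universal constant for large $S$ and $A$. For fixed $\gamma$ and $\varepsilon$, the algorithm discards almost all actions after $o(S)$ samples each, too few to estimate their transition distributions.

### 1.1 Related Work

**Robust RL:** For small $\varepsilon$, Shi et al. (2023) obtain $\tilde\Theta(SAH^2\min\{H,1/c_r\}/\varepsilon^2)$ for TV balls, and bounds linear in $S$ for chi-square balls. Wang et al. (2026) give recent bounds for KL balls. The non-robust rate is $SAH^3/\varepsilon^2$ up to logarithms (Azar et al., 2013; Li et al., 2020), with sharp logarithms for non-adaptive sampling due to Zurek and Chen (2026).

**Finitely many models:** Planning with known models is studied by Raskin and Sankur (2014) and Steimle et al. (2021). The closest learning results concern latent MDPs whose index is revealed after each episode (Kwon et al., 2021; Zhou et al., 2023), where the objective averages over models and initial states. The regret bounds of Zhou et al. differ by the square root of the transition degree, which can be $\sqrt S$. The case $d=1$ of our Theorem 1 is a generative-model analogue of their upper bound.

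Lee et al. (2023) prove an $\Omega(XY/\varepsilon^2)$ lower bound for partially observed problems with $X$ latent states, $Y$ observations and two actions. Our Theorem 2 uses the same idea of guessing a hidden bit from a slightly biased observation. To our knowledge, neither the transition in the radius nor the rate $S^2A/\log S$ has appeared before.

**Other related works:** The factor $1/\log S$ comes from the estimation of nonsmooth functionals by unbiased estimation of an approximant (Lepski et al., 1999; Valiant and Valiant, 2011; Jiao et al., 2018). Our adaptive lower bound uses a theorem of Canonne et al. (2022). To run such an estimator inside value iteration, we use a regularization in the spirit of Lasry and Lions (1986) and a description-length argument from adaptive data analysis (Dwork et al., 2015).

**Notations:** $\|\cdot\|$ is the sup norm. The letters $c,C$ denote positive universal constants that may change from line to line.

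## 2 Preliminaries: Two-Model Robust MDP

There are $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Throughout, $\varepsilon\in(0,H]$ and $\delta\in(0,1/8]$.

Policies may be randomized and history-dependent, but are not told the model. A mixture of policies is equivalent to a single policy by Kuhn's theorem, and policies chosen for different initial states combine into one.

For a finite history $h$ ending in state $s_h$, let $V_{\pi,P}(h)$ be the discounted value of continuing $\pi$ after $h$ in model $P$. This is defined for every $h$, including a single state. Let $V_P^*$ be the optimal value function of $P$. We call $\pi$ **$B$-good in $P$** if $V_P^*(s_h)-V_{\pi,P}(h)\le B$ for every $h$.

**Uncertainty set:** The set is $\{P^1,P^2\}$, where $D(P^2_{s,a},P^1_{s,a})\le c_r$ for all $(s,a)$ and $c_r$ is known. The divergence $D(q,p)$ is $\frac12\|q-p\|_1$, $\sum(q-p)^2/p$ or $\sum q\log(q/p)$. Define

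$$d=\min\{1,c_rH\}\ \ \text{(TV)},\qquad d=\min\{1,\sqrt{c_rH}\}\ \ \text{(chi-square, KL)}.$$

The *unrestricted* problem is the TV case with $c_r=1$. As in Panaganti and Kalathil (2022), the model stays fixed along the trajectory:

$$V^\pi(s)=\min_{i=1,2}V_{\pi,P^i}(s),\qquad V^*(s)=\sup_\pi V^\pi(s).$$

**Sampling:** A query $(i,s,a)$ returns a sample from $P^i_{s,a}$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance, its output satisfies $\|V^*-V^{\hat\pi}\|\le\varepsilon$ with probability at least $1-\delta$. Its sample complexity is its worst-case expected number of queries. It is *non-adaptive* if the number of queries to each $(i,s,a)$ is fixed in advance.

**Belief value iteration:** Let $\mathcal C$ be the class of functions $F(x)=\max_{v\in\mathcal K}x\cdot v$ on $\mathbb R_+^2$, where $\mathcal K\subseteq[0,H]^2$ is nonempty and compact. We identify a positively homogeneous function with its restriction to the beliefs $x=(b,1-b)$. Norms and additive constants refer to this restriction. For $U=(U_s)_s\in\mathcal C^S$, put

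$$Q_{s,a}U(x)=r(s,a)(x_1+x_2)+\gamma\sum_{s'}U_{s'}\big(x_1P^1_{s,a}(s'),\,x_2P^2_{s,a}(s')\big),\qquad (\mathcal TU)_s=\max_aQ_{s,a}U.$$

These functions lie in $\mathcal C$. The operator $\mathcal T$ is monotone, and $\mathcal T(U+e)=\mathcal TU+\gamma e$ for constants $e$.

Let $W_k=\mathcal T^k0$. By induction, $W_{k,s}(x)$ is the largest $x$-weighted sum of the two $k$-step values of a policy. The minimax theorem for finite games gives

$$\min_bW_{k,s}(b,1-b)\le V^*(s)\le\min_bW_{k,s}(b,1-b)+\gamma^kH.\tag{1}$$

## 3 Algorithms and Sample Complexity

### 3.1 Algorithms

We count only samples and make no claim about running time. The first two algorithms are non-adaptive.

**Algorithm 1 (small radius).** Write $P^{(b)}=bP^1+(1-b)P^2$, and take a grid of $O(H/\varepsilon)$ values $b\in[0,1]$ with mesh at most $\varepsilon/(8H)$.

1. Draw $N$ samples for each $(i,s,a)$. For each $b$, form $N$ samples of $P^{(b)}_{s,a}$ by choosing between the two lists with independent $b$-coins. Compute a stationary policy $\pi_b$ for $P^{(b)}$ by the method of Li et al. (2020).
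2. With $N$ fresh samples for each $(i,s,a)$, evaluate every $\pi_b$ in both empirical models.
3. For each initial state, output the mixture of the $\pi_b$ with the largest empirical robust value.

**Algorithm 2 (large radius).** Put $\Delta=3dH$.

1. Form empirical models $\hat P^1,\hat P^2$ from $N$ samples for each $(i,s,a)$.
2. Let $\hat\Pi$ be the set of policies that are $3\Delta$-good in both empirical models.
3. For each initial state, maximize the empirical robust value over $\hat\Pi$ to within $\varepsilon/2$. If $\hat\Pi$ is empty, output any policy.

The third algorithm uses the parameters

$$\Lambda=\frac{H^2}{\varepsilon},\quad J=\lceil96\Lambda\rceil,\quad\tau=\frac HJ,\quad\eta=\frac{\varepsilon}{6H},\quad M=\frac{4H}{\eta},\quad K=\Big\lceil H\log\frac{6H}\varepsilon\Big\rceil.$$

Note that $H\le\Lambda\le M$ and $J,M,K\le C\Lambda$. Let $\Phi(b)=b\log b+(1-b)\log(1-b)$, and call $F$ **smooth** if $F-M\Phi$ is concave. The least smooth majorant of $F$ is

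$$\mathcal EF=M\Phi+\operatorname{conc}(F-M\Phi),$$

where $\operatorname{conc}$ denotes the least concave majorant on $[0,1]$. Let $\mathcal C_\tau\subset\mathcal C$ consist of the functions generated by nonempty subsets of $\{0,\tau,\dots,H\}^2$.

**Algorithm 3 (screen, then plan).**

1. Draw one batch of samples for each $(s,a)$, defining the estimator $\hat Q_{s,a}$ of Proposition 2. Set $U_0=0$.
2. For $k=0,\dots,K-1$, choose $F_{k,s,a}\in\mathcal C_\tau$ to minimize $\max_x|F(x)-\hat Q_{s,a}(U_k,x)|$ over the beliefs $b=(j-\frac12)/J$, $1\le j\le J$, breaking ties by a fixed rule. Set $U_{k+1,s}=\mathcal E\max_aF_{k,s,a}$.
3. For each $s$, each $k$, and each grid point used to generate some $F_{k,s,a}$, retain one such action $a$. At most $K(J+1)^2$ actions are retained at $s$.
4. Run Algorithm 2 on the retained actions, with fresh samples, $d=1$, accuracy $\varepsilon/2$ and failure probability $\delta/2$.

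### 3.2 Sample Complexity

**Theorem 1 (Non-adaptive upper bound).** *For each of the three divergences:*

*(i) If $d^2\le\varepsilon/(8H)$, Algorithm 1 is $(\varepsilon,\delta)$-correct for $N\ge CH^3\varepsilon^{-2}\log\big(SAH/(\varepsilon\delta)\big)$.*

*(ii) If $d^2>\varepsilon/(8H)$, Algorithm 2 is $(\varepsilon,\delta)$-correct for $N\ge CH^3\varepsilon^{-2}\big(d^2S+\log(SA/\delta)\big)$.*

**Theorem 2 (Non-adaptive lower bound).** *Let $S\ge10$, $A\ge2$, $\gamma\ge1/2$ and $d^2\ge864\varepsilon/H$. For each of the three divergences, every non-adaptive $(\varepsilon,\delta)$-correct algorithm has sample complexity at least*

$$c\,\frac{d^2S^2AH^3}{\varepsilon^2}.$$

*For adaptive algorithms, the same bound holds without the factor $A$.*

*Remark 1 (A jump in the radius).* The threshold $d^2\asymp\varepsilon/H$ is $c_r\asymp\sqrt{\varepsilon/H^3}$ for TV and $c_r\asymp\varepsilon/H^2$ for chi-square and KL. Multiplying the radius by a constant across it changes the samples needed per state-action pair from $\tilde O(H^3/\varepsilon^2)$ to $\Omega(SH^2/\varepsilon)$. The ratio is unbounded as $S$ grows.

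*Remark 2 (When are robust policies needed?).* The optimal policy of $P^1$ loses at most $dH$ in robust value by Lemma 2, and it can lose $dH/108$ by Section 4. So robustness becomes necessary at $d\asymp\varepsilon/H$, but expensive only at $d\asymp\sqrt{\varepsilon/H}$.

**Theorem 3 (Adaptive sampling).** *Consider the unrestricted problem.*

*(i) If $S\ge C$, $A\ge2$, $\gamma\ge1/2$ and $\varepsilon\le cH$, every $(\varepsilon,\delta)$-correct algorithm has sample complexity at least*

$$c\,\frac{S^2H^3}{\varepsilon^2}\Big(\frac A{\log S}+1\Big).$$

*(ii) If $S\ge C\big(\Lambda\log(A/\delta)\big)^{36}$, Algorithm 3 is $(\varepsilon,\delta)$-correct with sample complexity at most*

$$C\,\frac{S^2H^3}{\varepsilon^2}\Big(\frac A{\log S}+\Lambda^3\Big).$$

*Remark 3 (Tightness).* Under these conditions, the complexity for fixed $\gamma,\varepsilon$ is $\Theta(S^2+S^2A/\log S)$. If also $A\ge\Lambda^3\log S$, it is $\Theta(S^2AH^3/(\varepsilon^2\log S))$ with universal constants. By Theorem 2, every non-adaptive method is then suboptimal by a factor of order $\log S$. We have not optimized the exponent 36.

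## 4 Why Can Two Models Be Harder Than a Ball?

Both lower bounds use one family of instances, in which the policy observes a weak signal about the model and then bets on the model.

Let $\gamma\ge1/2$ and $\kappa=d/3$. Let $m$ be the largest even integer with $3m+4\le S$, so $m\ge S/8$. Let $u$ be uniform on $[m]$. The instance is specified by distributions $q_{s,a}$ on $[m]$. Model $i$ has the following states.

- There are $m$ **sources** $s$. Under action $a$, the process stays with probability $\gamma$. Otherwise it moves to a signal state $(j,k)$, where $k$ is uniform on $\{1,2\}$, and $j\sim q_{s,a}$ if $k=i$ while $j\sim u$ if $k\ne i$.
- There are $2m$ **signal states**. Action 1 leads to $y_1$ and all other actions lead to $y_2$. Moving to $y_k$ is called *guessing $k$*.
- At **$y_k$**, the process stays with probability $\gamma$ and is otherwise absorbed. Given absorption, it enters the good state with probability $(1+\kappa)/2$ if $k=i$ and $(1-\kappa)/2$ if $k\ne i$. Otherwise it enters the bad state.

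The good state has reward 1, all other rewards are 0, and unused states are absorbing. Put $v_0=\gamma^3H/(2(1+\gamma)^2)\ge H/36$.

**Lemma 1.** *A policy $\pi$ and a source $s$ determine a distribution $w$ on actions and vectors $\phi_a\in[0,1]^m$, not depending on $q$, such that*

$$V^\pi(s)\le v_0\Big(1+\kappa\sum_aw_a(q_{s,a}-u)\cdot\phi_a\Big).$$

*Moreover, $V^*(s)=v_0\big(1+\kappa\max_aD_{\rm tv}(q_{s,a},u)\big)$, and a deterministic stationary policy attains it.*

Choosing an action is therefore a distance estimation problem, which costs order $S/\log S$ samples for every candidate. Learning how to guess costs order $S$, but only for the chosen action. A non-adaptive learner pays the larger price everywhere.

The lemma also shows that the lower bounds hold against the best deterministic stationary policy for each initial state. Finally, the optimal policy of $P^1$ always guesses 1, so it loses at least $v_0\kappa\ge dH/108$, even when every $q_{s,a}=u$.

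## 5 Sample Complexity Analysis

This section states the main steps. All proofs are in Appendix B.

### 5.1 Non-adaptive sampling

The model affects the value at first order in $d$, but the ability to infer the model matters only at second order. This gives Theorem 1(i).

**Lemma 2.** *Every policy satisfies $\|V_{\pi,P^1}-V_{\pi,P^2}\|\le dH$. For every $b\in[0,1]$,*

$$\big\|bV_{\pi,P^1}+(1-b)V_{\pi,P^2}-V_{\pi,P^{(b)}}\big\|\le d^2H.$$

For Theorem 1(ii) we need accuracy over a large class of policies. The next result shows that the factor $S$ multiplies only the square of their regret, which can be kept of order $dH$.

**Proposition 1.** *Let $\hat P$ be the empirical version of a model $P$, with $N$ samples per pair. Let $\Delta\ge\varepsilon$ and $L=\log(SA/\delta)$. If $N\ge C\big(H^3L+H\Delta^2(S+L)\big)/\varepsilon^2$, then with probability at least $1-\delta/2$, every policy that is $3\Delta$-good in $P$ or in $\hat P$ satisfies*

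$$\sup_h|V_{\pi,P}(h)-V_{\pi,\hat P}(h)|\le\varepsilon/4.$$

### 5.2 Adaptive sampling

Smooth value functions can be estimated with less bias. Smoothing at every iteration could, however, accumulate error over the horizon. The least smooth majorant avoids this, because the exact iterates lie just below a smooth supersolution.

**Lemma 3.** *(a) $\mathcal E$ maps $\mathcal C$ into $\mathcal C$.*

*(b) Let $\widetilde W_{k,s}(x)=\mathbb E\,W_{k,s}(Zx_1,x_2)$, with $Z$ uniform on $[1-\eta,1+\eta]$. Then each $\widetilde W_{k,s}$ is smooth, $W_k\le\widetilde W_k\le W_k+\eta H$, and $\mathcal T\widetilde W_k\le\widetilde W_{k+1}$.*

**Proposition 2.** *Assume the condition of Theorem 3(ii). There is an estimator $\hat Q_{s,a}$, using at most $CSH^3/(\varepsilon^2\log S)$ queries at $(s,a)$ in expectation, with the following property. Fix any list of at most $J2^{K(J+1)^2}$ pairs $(U,x)$, where $U\in\mathcal C^S$ has smooth components and $x$ is an interior belief. With probability at least $1-\delta/(2SA)$, every pair on the list satisfies*

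$$|\hat Q_{s,a}(U,x)-Q_{s,a}U(x)|\le3\tau.$$

## 6 Conclusion and Future Work

For two fixed models, the extra factor of $S$ is absent below an explicit radius and unavoidable for non-adaptive learning above it. For arbitrary pairs and large $S$ and $A$, adaptivity reduces it to exactly $S/\log S$. We have not determined the adaptive complexity at intermediate radii. It is also open whether the term $\Lambda^3$ and the condition on $S$ in Theorem 3(ii) can be removed.

# Appendix

## A Useful Technical Results

We use the Hoeffding, Chernoff and Pinsker inequalities, the chain rule for KL, and $\sum(\sqrt q-\sqrt p)^2\le D_{\rm kl}(q,p)\le\sum(q-p)^2/p$. Below, $\hat p$ is the empirical distribution of $N\ge2$ samples from a distribution $p$ on $S$ points.

**Fact 1** (Agrawal, 2020). $\mathbb E\exp\big(ND_{\rm kl}(\hat p,p)/2\big)\le2^{S-1}$.

**Fact 2** (Maurer and Pontil, 2009). For a fixed $f\in[0,H]^S$, with probability at least $1-\delta$,

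$$|(\hat p-p)f|\le C\sqrt{\operatorname{Var}_{\hat p}(f)\log(4/\delta)/N}+CH\log(4/\delta)/N.$$

**Fact 3** (Li et al., 2020). For an ordinary MDP and $\varepsilon\in(0,H]$, perturbed model-based planning with $CH^3\varepsilon^{-2}\log(SAH/(\varepsilon\delta))$ samples per pair returns an $\varepsilon$-optimal deterministic stationary policy with probability at least $1-\delta$.

**Fact 4** (Canonne et al., 2022, Theorem 1.1 and Corollary 3.2). Let $m\ge C$ and $0<\alpha\le c$, and let $u$ be uniform on $[m]$. Distinguishing $D_{\rm tv}(q,u)\le\alpha/2$ from $D_{\rm tv}(q,u)\ge\alpha$ with success probability $4/5$ requires at least $cm/(\alpha^2\log m)$ samples from $q$.

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Proof of Lemma 2.** Both claims are trivial if $d=1$, so assume $d<1$. The laws of the time-$t$ history under $P^1$ and $P^2$ are within TV distance $tc_r$ in the TV case. In the other cases they are within $\sqrt{tc_r/2}$, by the chain rule and Pinsker's inequality. The first claim follows from $\sum\gamma^tt\le H^2$ and $\sum\gamma^t\sqrt t\le H^{3/2}$.

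For the second claim we may assume $0<b<1$. Draw model 1 with probability $b$, and let $b_t$ be its posterior probability at time $t$. Given the history, this mixture process moves according to $P^{(b_t)}$. Write $p,q$ for the two transition distributions at time $t$. Then $b_t$ is a martingale with

$$b_{t+1}-b_t=\frac{b_t(1-b_t)(p-q)}{b_tp+(1-b_t)q}(s_{t+1}).$$

In the TV case, $\mathbb E|b_t-b|\le tc_r/2$. The expected TV distance between the rows of $P^{(b_t)}$ and $P^{(b)}$ is therefore at most $tc_r^2/2$. By stepwise coupling, the time-$t$ histories under the mixture and under $P^{(b)}$ are within $c_r^2t(t-1)/4$. The discounted sum of these distances is at most $c_r^2H^3=d^2H$.

In the other cases, $\sum(p-q)^2/(p+q)\le2\sum(\sqrt p-\sqrt q)^2\le2c_r$. Also $b'p+(1-b')q\ge b'(1-b')(p+q)$ for every $b'\in[0,1]$. Hence

$$\mathbb E(b_{t+1}-b_t)^2\le2c_r\,\mathbb E[b_t(1-b_t)]\le2c_rb(1-b).$$

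Bounding KL by chi-square gives

$$\mathbb E\,D_{\rm kl}\big(P^{(b_t)}_{s_t,a_t},P^{(b)}_{s_t,a_t}\big)\le\frac{2c_r\,\mathbb E(b_t-b)^2}{b(1-b)}\le4tc_r^2.$$

By the chain rule and Pinsker's inequality, the time-$t$ histories are within $tc_r$. The discounted sum is at most $c_rH^2=d^2H$. ∎

**Proof of Proposition 1.** Let $f=V_P^*$, and define

$$g(s,a)=f(s)-r(s,a)-\gamma P_{s,a}f\ge0,\qquad\xi(s,a)=\gamma(P_{s,a}-\hat P_{s,a})f.$$

Let $\mathbb E$ and $\hat{\mathbb E}$ refer to continuing $\pi$ after $h$ in $P$ and in $\hat P$. Put $R(h)=\mathbb E\sum_t\gamma^tg(s_t,a_t)$, and define $\hat R(h)$ using $\hat{\mathbb E}$ and the same $g$. Telescoping gives

$$f(s_h)-V_{\pi,P}(h)=R(h),\qquad\big|f(s_h)-V_{\pi,\hat P}(h)-\hat R(h)\big|\le\mathcal Z,\tag{2}$$

where $\mathcal Z=\sup_{\pi,h}\hat{\mathbb E}\sum_t\gamma^t|\xi(s_t,a_t)|$.

*1) Bounding $\mathcal Z$.* We use a total variance argument as in Azar et al. (2013). Since $f-\gamma\hat Pf=r+g+\xi\ge-|\xi|$,

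$$\gamma\operatorname{Var}_{\hat P}f\le\gamma\hat Pf^2-(\gamma\hat Pf)^2\le(\gamma\hat Pf^2-f^2)+2H\big(f-\gamma\hat Pf+|\xi|\big).$$

Under any policy, the expected discounted sum of the right side in $\hat P$ is at most $2H(H+\mathcal Z)$, again by telescoping. Fact 2, a union bound and Cauchy–Schwarz now give, with probability at least $1-\delta/4$,

$$\mathcal Z\le C\sqrt{\frac{H^2L(H+\mathcal Z)}N}+\frac{CH^2L}N\le\frac\varepsilon{32}\Big(\sqrt{1+\mathcal Z/H}+1\Big).$$

Since $\varepsilon\le H$, this implies $\mathcal Z\le\varepsilon/8$. This step uses only $N\ge CH^3L/\varepsilon^2$.

*2) Comparing $R$ and $\hat R$.* Put $\zeta=\varepsilon/(192\Delta)\le1/6$. By Fact 1 and a union bound, with probability at least $1-\delta/4$,

$$H\max_{s,a}D_{\rm kl}(\hat P_{s,a},P_{s,a})\le\zeta^2.$$

Stop the trajectory at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. By the chain rule, the laws $\mu,\hat\mu$ of the stopped trajectory satisfy $\sum(\sqrt\mu-\sqrt{\hat\mu})^2\le\zeta^2$.

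Fix $\pi$, and let $B=\sup_hR(h)$ and $\hat B=\sup_h\hat R(h)$. Both are finite. Let $G=\sum_{t\le T}\bar g(h_t)$, where $\bar g(h)=\sum_a\pi(a|h)g(s_h,a)$. Then $\mathbb EG=R(h)$ and

$$\mathbb EG^2\le2\,\mathbb E\sum_{t\le T}\bar g(h_t)R(h_t)\le2B^2.$$

The same holds with hats. By Cauchy–Schwarz,

$$|R(h)-\hat R(h)|\le\zeta\sqrt{2\mathbb EG^2+2\hat{\mathbb E}G^2}\le2\zeta(B+\hat B).$$

Taking suprema gives $|B-\hat B|\le(B+\hat B)/3$, so $\max\{B,\hat B\}\le2\min\{B,\hat B\}$. Therefore

$$\sup_h|R(h)-\hat R(h)|\le6\zeta\min\{B,\hat B\}.\tag{3}$$

*3) Conclusion.* An optimal stationary policy of $P$ has $\hat R=0$, so (2) gives $V^*_{\hat P}\ge f-\mathcal Z$. If $\pi$ is $3\Delta$-good in $\hat P$, then $\hat B\le3\Delta+2\mathcal Z\le4\Delta$. If it is $3\Delta$-good in $P$, then $B\le3\Delta$. In either case, (2) and (3) bound the error by $\mathcal Z+24\zeta\Delta\le\varepsilon/4$. ∎

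**Proof of Theorem 1(i).** By Fact 3 and a union bound, with probability at least $1-\delta/2$ every $\pi_b$ is $\varepsilon/8$-optimal for $P^{(b)}$. Apply step 1 above to the single-action MDP induced by each $\pi_b$ in each model, where $g=0$. With probability at least $1-\delta/2$, all the empirical evaluations are accurate to $\varepsilon/8$.

Using Lemma 2 twice, each grid point $b$ satisfies

$$V^*\le V^*_{P^{(b)}}+\varepsilon/8\le bV_{\pi_b,P^1}+(1-b)V_{\pi_b,P^2}+3\varepsilon/8.$$

Thus, for every state $s$ and every prior in $[0,1]$, some $\pi_b$ has average value at least $V^*(s)-\varepsilon/2$. By the minimax theorem, some mixture of the $\pi_b$ has robust value at least $V^*(s)-\varepsilon/2$. Selecting the mixture from the estimates loses at most $\varepsilon/4$. ∎

**Proof of Theorem 1(ii).** Here $\varepsilon\le\Delta\le3H$, so Proposition 1 holds for both models with probability at least $1-\delta$.

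By Lemma 2, the regrets $V^*_{P^i}(s_h)-V_{\pi,P^i}(h)$ for $i=1,2$ differ by at most $2dH\le\Delta$. In particular, an optimal stationary policy $\pi^o$ of $P^1$ is $\Delta$-good in both models.

Given any $\pi$, let $\bar\pi$ switch to $\pi^o$ at the first history where one of the two regrets of $\pi$ exceeds $2\Delta$. Both regrets exceed $\Delta$ there, so the switch improves both values. Hence $V^{\bar\pi}\ge V^\pi$, and $\bar\pi$ is $2\Delta$-good in both models.

Proposition 1, applied to the optimal policies of $P^i$ and $\hat P^i$, gives $\|V^*_{P^i}-V^*_{\hat P^i}\|\le\varepsilon/4$. Applied to $\bar\pi$, it then shows that $\bar\pi$ is $(2\Delta+\varepsilon/2)$-good in each $\hat P^i$, so $\bar\pi\in\hat\Pi$.

Thus $V^*=\sup_{\pi\in\hat\Pi}V^\pi$. All empirical values on $\hat\Pi$ are accurate to $\varepsilon/4$, so the output loses at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. ∎

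### B.2 Proof of Theorem 2

**Proof of Lemma 1.** The time $T$ needed to leave a source, or to leave $y_k$, is geometric with $\mathbb E\gamma^T=\gamma/(1+\gamma)$. Reweight trajectories in proportion to $\gamma^T$, where $T$ is the time of leaving $s$. If $p_i$ is the reweighted probability of guessing correctly in model $i$, then

$$V_{\pi,P^i}(s)=v_0\big(1+\kappa(2p_i-1)\big).$$

The history before the signal has the same law for all $i$ and $q$. The signal depends on that history only through the last action. Let $w$ be the reweighted law of this action. Let $\phi_{a,k}(j)$ be the probability that $\pi$ guesses $k$ at $(j,k)$, averaged over the earlier histories with last action $a$. Then

$$p_i=\tfrac12\sum_aw_a\big(q_{s,a}\cdot\phi_{a,i}+1-u\cdot\phi_{a,3-i}\big).$$

Bounding the minimum of the two values by their average proves the inequality, with $\phi_a=(\phi_{a,1}+\phi_{a,2})/2$. It implies the upper bound on $V^*(s)$.

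For equality, always play an action $a$ maximizing $D_{\rm tv}(q_{s,a},u)$, and guess $k$ at $(j,k)$ exactly when $q_{s,a}(j)>u(j)$. Then $p_1=p_2=(1+D_{\rm tv}(q_{s,a},u))/2$. ∎

**Proof of Theorem 2.** Put $\theta=4\varepsilon/(v_0\kappa)\le432\varepsilon/(dH)\le d/2$. For $\sigma\in\{\pm1\}^{m/2}$, let

$$q^\sigma(2l)=\frac{1+\theta\sigma_l}m,\qquad q^\sigma(2l-1)=\frac{1-\theta\sigma_l}m.$$

Every instance with all $q_{s,a}\in\{u\}\cup\{q^\sigma\}_\sigma$ satisfies the radius constraint. At a source, the two models have TV distance at most $\theta/(2H)$ and chi-square divergence at most $\theta^2/((1-\theta^2)H)$. At $y_k$, these quantities are $\kappa/H$ and $4\kappa^2/((1-\kappa^2)H)$. So TV is at most $d/H$, and chi-square and KL are at most $d^2/H$, as required.

Fix a source $s$ and an action $a$. Let $q_{s,a}=q^\sigma$ with $\sigma$ uniform, and let the other actions at $s$ use $u$. The other sources may be chosen in any way independent of $\sigma$. Let $n$ be the expected number of queries at $(s,a)$, averaged over the instance.

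For the output policy, the sum in Lemma 1 equals

$$X=\frac\theta m\sum_l\sigma_l\psi_l,\qquad\psi_l=w_a\big(\phi_a(2l)-\phi_a(2l-1)\big)\in[-1,1].$$

We always have $X\ge-\theta/2$, and success forces $X\ge\theta/2-\varepsilon/(v_0\kappa)=\theta/4$. Since $\delta\le1/8$, we get $\mathbb EX\ge\theta/8$.

We bound $\mathbb EX$ from above by Assouad's method. Flipping $\sigma_l$ changes the law of one query at $(s,a)$ by KL divergence

$$\frac{\theta}{mH}\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}{mH},$$

and changes no other query. The chain rule and the Pinsker and Jensen inequalities give $\mathbb E\sigma_l\psi_l\le\sqrt{3\theta^2n/(2mH)}$. Therefore

$$n\ge\frac{mH}{24\theta^2}\ge\frac{cd^2SH^3}{\varepsilon^2}.$$

For a non-adaptive algorithm, $n$ does not depend on the instance, so we may sum over all $mA$ source pairs. For an adaptive algorithm, place independent sign vectors on action 1 of every source and sum over the $m$ sources. ∎

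### B.3 Proof of Theorem 3(i)

Theorem 2 gives the term $S^2H^3/\varepsilon^2$. For the other term, take $d=1$ in Section 4. Put $\alpha=8\varepsilon/(v_0\kappa)\le864\varepsilon/H$ and $k=\lfloor c_0m/(\alpha^2\log m)\rfloor$, with $c_0$ a small constant.

There are priors $\nu_0$ on $\{q:D_{\rm tv}(q,u)\le\alpha/2\}$ and $\nu_1$ on $\{q:D_{\rm tv}(q,u)\ge\alpha\}$ under which the laws of $k$ samples are within TV distance $1/10$. Otherwise, apply the minimax theorem to the two compact convex hulls of product laws. It yields a $[0,1]$-valued statistic whose means on the two classes are separated by $1/10$. A constant number of repetitions would then contradict Fact 4.

In the null experiment, draw all $q_{s,a}$ independently from $\nu_0$. In the alternative $(s,a)$, draw that one distribution from $\nu_1$ instead. By Lemma 1, the loss at $s$ under this alternative is at least

$$v_0\kappa(1-w_a)\alpha/2=4\varepsilon(1-w_a).$$

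So the event $E_{s,a}$ that the output has $w_a\ge3/4$ at $s$ has probability at least $7/8$ under the alternative.

A query at $(s,a)$ consumes a sample of $q_{s,a}$ with probability $1/(2H)$, independently of the past. Couple the first $k$ such samples in the two experiments so that they agree with probability at least $9/10$, and share all other randomness. When they agree, the two runs coincide unless the null run consumes more than $k$ of them.

Let $n_{s,a}$ be the expected number of queries at $(s,a)$ under the null. Markov's inequality gives

$$\frac78\le\Pr\nolimits_0(E_{s,a})+\frac1{10}+\frac{n_{s,a}}{2H(k+1)}.$$

For fixed $s$, the events $E_{s,a}$ are disjoint, so their average probability is at most $1/2$. Averaging over the source pairs gives

$$\sum_{s,a}n_{s,a}\ge\tfrac12mAH(k+1)\ge\frac{cS^2AH^3}{\varepsilon^2\log S}.\qquad∎$$

### B.4 Proof of Theorem 3(ii)

**Proof of Lemma 3.** (a) The set $\{\mathcal EF>F\}$ is a union of open intervals, on each of which $\mathcal EF-M\Phi$ is affine. None has endpoint 0 or 1, because $F-M\Phi$ has infinite inward slope there.

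At an interior point where $\mathcal EF=F$, both functions are squeezed between a supporting line of $F$ and a function $M\Phi+{}$affine that touches them there. They are therefore differentiable there, with the same tangent $x\mapsto x\cdot v$, and $v\in[0,H]^2$.

On each of the open intervals, $\mathcal EF$ is convex and shares the tangents of $F$ at both ends. Thus $\mathcal EF$ has a nondecreasing derivative on $(0,1)$ and is convex. Both coordinates of the tangent vector $v$ of a convex function are monotone in the point of tangency, so $v\in[0,H]^2$ on the intervals as well. Since $\mathcal EF$ is the supremum of its tangents, it lies in $\mathcal C$.

(b) Jensen's inequality and the $H$-Lipschitz property in $x_1$ give the two-sided bound. Since $\mathbb EZ=1$,

$$Q_{s,a}\widetilde W_k(x)=\mathbb E\,Q_{s,a}W_k(Zx_1,x_2)\le\widetilde W_{k+1,s}(x).$$

It remains to prove smoothness. The piecewise linear function $W_{k,s}\in\mathcal C$ is a linear function plus $\sum_j(\mu_jx_1-\nu_jx_2)_+$, where $\mu_j,\nu_j>0$ and $\sum\mu_j,\sum\nu_j\le H$. After averaging over $Z$, it has a locally Lipschitz gradient on the open quadrant. At almost every belief,

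$$x_2^2\,\partial_{22}\widetilde W_{k,s}\le\sum_j\frac{(\nu_jx_2)^2}{2\eta\mu_jx_1}\mathbf 1\{\nu_jx_2\le(1+\eta)\mu_jx_1\}\le\frac{2H}\eta\min\{x_1,x_2\}\le Mx_1x_2.$$

By homogeneity, the second derivative in $b$ equals the left side divided by $(x_1x_2)^2$. It is therefore at most $M/(x_1x_2)=M\Phi''(b)$. ∎

The estimator is built from bounded unbiased estimates of cosines. Write $(n)_j=n(n-1)\cdots(n-j+1)$.

**Lemma 4.** *Let $e_n(z)=\sum_{j=0}^n(-1)^j(n)_jz^{2j}/(2j)!$. If $X$ is Poisson with mean $\lambda$, then $\mathbb Ee_X(z)=\cos(z\sqrt\lambda)$. Moreover, $|e_n(z)|\le\exp(z^2/4)$ for all $n$ and real $z$.*

*Proof.* The first claim follows from $\mathbb E(X)_j=\lambda^j$. For the second, we may assume $n\ge1$ and $z\ge0$. Comparing coefficients shows that $y=e_n$ solves $y''-zy'/2+ny=0$. Hence $I=y^2+(y')^2/n$ satisfies $I(0)=1$ and $I'=z(y')^2/n\le zI$. Thus $y^2\le I\le\exp(z^2/2)$. ∎

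**Proof of Proposition 2.** Write $p^i=P^i_{s,a}$. For a large constant $C_0$, put

$$N=\Big\lceil\frac{C_0MS}{\tau\log S}\Big\rceil,\qquad\ell^2=S^{-7/8},\qquad\beta^2=\tfrac12N\log S.$$

Then $S/\log S\le N\le CSH^3/(\varepsilon^2\log S)$. From each $p^i$, draw a pilot sample of size $N$ and an independent main sample of Poisson size with mean $N$. The main counts $X_i(s')$ are independent Poisson variables with means $Np^i(s')$.

*1) Heavy states.* Call $s'$ heavy if one of its pilot frequencies $\tilde p^i(s')$ is at least $\ell^2/2$, and light otherwise. There are at most $4S^{7/8}$ heavy states. Consider the event that, for $i=1,2$,

$$p^i(s')\le\ell^2\ \text{ for all light }s',\qquad\sum_{s'\text{ heavy}}|\tilde p^i(s')-p^i(s')|\le\tau/H.\tag{4}$$

Apply Chernoff's inequality to the first condition, and Hoeffding's inequality to every set of at most $4S^{7/8}$ states for the second. The event (4) fails with probability at most

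$$2Se^{-N\ell^2/8}+4(S+1)^{4S^{7/8}}e^{-N/(2J^2)}\le\frac\delta{4SA},$$

by the condition on $S$. For heavy $s'$, set $Y_{s'}=U_{s'}(x_1\tilde p^1(s'),x_2\tilde p^2(s'))$. On (4), the total error of these terms is at most $\tau$, since $U_{s'}$ is $H$-Lipschitz in each coordinate.

*2) Approximation for light states.* Fix $s'$ and define $G(z)=U_{s'}(x_1z_1^2,x_2z_2^2)$ on $\mathbb R^2$. The term to be estimated is $G\big(\sqrt{p^1(s')},\sqrt{p^2(s')}\big)$.

The function $U_{s'}$ is convex and smooth, so its gradient is locally Lipschitz on the open quadrant. Almost everywhere,

$$0\preceq\nabla^2U_{s'}(y)\preceq M\nabla^2\Phi(y)\preceq M\operatorname{diag}(1/y_1,1/y_2),$$

where $\Phi$ is extended homogeneously. Its partial derivatives lie in $[0,H]$ and are monotone in the direction of $y$, so they have limits on the axes away from the origin. It follows that $\nabla G$ is continuous on $\mathbb R^2$ and $(2H+4M)$-Lipschitz. Also $|G(z)|\le H|z|^2$ and $|\nabla G(z)|\le2H|z|$.

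Fix a $C^\infty$ cutoff $\chi$ that equals 1 on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Fix a Schwartz kernel $\varphi$ with integral 1 whose Fourier transform is supported in the unit disc. Take both to be even in each coordinate. Put

$$G_0(z)=G(z)\chi(z/\ell),\qquad G_1=G_0*\big(\beta^2\varphi(\beta\,\cdot)\big).$$

The gradient of $G_0$ is $CM$-Lipschitz, and $\|G_0\|_{L^1}\le CH\ell^4$. Since $\varphi$ is even, Taylor's formula gives

$$\|G_1-G_0\|\le CM/\beta^2\le\tau/S\tag{5}$$

when $C_0$ is large. Fourier inversion gives

$$G_1(z)=\int_{|\omega|\le\beta}f(\omega)\cos(\omega_1z_1)\cos(\omega_2z_2)\,d\omega,\qquad\int|f|\le C\beta^2H\ell^4.$$

*3) Estimation for light states.* For light $s'$, set

$$Y_{s'}=\int_{|\omega|\le\beta}f(\omega)\,e_{X_1(s')}\big(\omega_1/\sqrt N\big)\,e_{X_2(s')}\big(\omega_2/\sqrt N\big)\,d\omega.$$

Condition on a pilot sample satisfying (4). These variables are independent, and Lemma 4 gives $\mathbb EY_{s'}=G_1\big(\sqrt{p^1(s')},\sqrt{p^2(s')}\big)$. By (4) and (5), their total bias is at most $\tau$. Lemma 4 also gives

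$$|Y_{s'}|\le C\beta^2H\ell^4e^{\beta^2/(4N)}\le C\frac{MH}\tau S^{-5/8}\le C\tau\Lambda^3S^{-5/8}.$$

By Hoeffding's inequality, their sum deviates from its mean by more than $\tau$ with probability at most $2\exp(-cS^{1/4}/\Lambda^6)$.

Define $\hat Q_{s,a}(U,x)=r(s,a)+\gamma\sum_{s'}Y_{s'}$. The list has at most $\exp(C\Lambda^3)$ entries. The condition on $S$ makes $S^{1/4}/\Lambda^6$ larger than any prescribed constant multiple of $\Lambda^3+\log(SA/\delta)$. So the union bound over the list costs at most $\delta/(4SA)$, and otherwise every error is at most $3\tau$. ∎

**Proof of Theorem 3(ii).**

*1) Reusing the samples.* Fix $(s,a)$ and condition on the samples of all other pairs. The samples at $(s,a)$ influence the iteration only through the functions $F_{k,s,a}$. Hence $U_k$ is a deterministic function of $F_{0,s,a},\dots,F_{k-1,s,a}$.

Since $|\mathcal C_\tau|\le2^{(J+1)^2}$, all possible $U_k$ with $k<K$ lie in a list of size at most $2^{K(J+1)^2}$ that is independent of the samples at $(s,a)$. By Lemma 3(a), their components are smooth members of $\mathcal C$. Proposition 2 and a union bound show that, with probability at least $1-\delta/2$, every estimate used is accurate to $3\tau$.

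Every member of $\mathcal C$ is within $\tau$ of $\mathcal C_\tau$. So $F_{k,s,a}$ is within $4\tau$ of the estimates, and within $7\tau$ of $Q_{s,a}U_k$, on the belief grid. Both functions are $H$-Lipschitz in $b$, and every belief is within $1/(2J)$ of the grid. Thus

$$\|F_{k,s,a}-Q_{s,a}U_k\|\le8\tau.\tag{6}$$

*2) Propagating the error.* We claim that

$$W_k-8\tau H\le U_k\le\widetilde W_k+8\tau H.\tag{7}$$

This holds for $k=0$. Assume it for $k$. Using (6), Lemma 3(b) and $1+\gamma H=H$,

$$W_{k+1,s}-8\tau H\le\max_aF_{k,s,a}\le\widetilde W_{k+1,s}+8\tau H.$$

The right side is smooth, so it also bounds the least smooth majorant $U_{k+1,s}$. This proves (7).

*3) The retained actions suffice.* Let primes denote the problem restricted to the retained actions. By construction, the restriction does not change $\max_aF_{k,s,a}$. The derivation of (7) from (6) is deterministic, so (7) also holds for $W'_k$ and $\widetilde W'_k$, with the same $U_k$. Hence

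$$W_K\le U_K+8\tau H\le W'_K+\eta H+16\tau H.$$

By (1),

$$V^*\le(V^*)'+\gamma^KH+\eta H+16\tau H\le(V^*)'+\varepsilon/2.$$

Pad the retained action sets to a common size by duplication. By Theorem 1(ii), the last step of Algorithm 3 returns an $\varepsilon/2$-optimal policy of the restricted problem with probability at least $1-\delta/2$. So the algorithm is $(\varepsilon,\delta)$-correct.

Screening uses at most $CS^2AH^3/(\varepsilon^2\log S)$ queries in expectation. At most $C\Lambda^3$ actions are retained per state and $\log(SA/\delta)\le CS$, so the last step uses at most $C\Lambda^3S^2H^3/\varepsilon^2$ queries. ∎
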